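# Level Statistics and Eigenfunction Statistics of Real Disordered Hamiltonians: An Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an arbitrary real symmetric $N\times N$ matrix with added independent site energies, at an energy where the level spacing is of order $1/N$. The site energies have a fixed, everywhere positive $C^1$ density with integrable derivative, for example a Gaussian. We prove that, as $N\to\infty$, the unfolded levels have GOE statistics if and only if the eigenfunction intensities, measured relative to their local mean, have joint Porter–Thomas statistics. Nothing is assumed about geometry or delocalization. The proof rests on an identity: an explicit functional of the levels alone equals a squared distance between a weighted distribution of the eigenfunction components and the Gaussian one.

For the same ensembles, GOE statistics already follow if the intensity histogram of a single eigenfunction converges to any non-random law with mean one and no atom at zero. We also show that the long-range variance of the Lorentzian-smoothed level count is never smaller than in the GOE.

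## I. Introduction

Two statistical laws are expected of a chaotic or metallic system with time-reversal symmetry. Its levels should be correlated like those of the Gaussian orthogonal ensemble (GOE) [1], and its eigenfunctions should behave like Gaussian random waves [2]. Either law is routinely taken as evidence for the other. Yet the first is independent of the basis and the second is not, so any implication between them must come from the structure of the ensemble.

Shukla [3] proposed that, in Gaussian ensembles with arbitrary means and variances, one complexity parameter governs the approach of both levels and eigenfunctions to their random matrix limits. That derivation uses approximate diffusion equations. Other links between the two kinds of statistics have been obtained from the sigma model [4], from Brownian motion through the ensemble [5], and from perturbation theory and numerics at critical points [6].

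Rigorous work has mostly treated one model at a time. Gaussian eigenvectors are known for Wigner matrices [7] and at the spectral edge of random regular graphs [8]. GOE statistics have recently been obtained for weakly disordered Anderson models in finite volume [9] and on random regular graphs [10]. Bourgade and Huang [11] give a general criterion for the level statistics in terms of loop equations. We know of no earlier theorem that derives the law of the eigenfunctions from the level statistics alone.

Here we prove that the two laws are equivalent for real Hamiltonians with site disorder, under conditions (2) and (3) below. This applies to the Anderson model with Gaussian disorder of any fixed strength in any dimension. We also find a single number $\Delta\ge0$ whose vanishing is equivalent to each law.

The main new ingredient is an exact form of Minami's inequality [12], in which the deficit is a positive definite kernel. The passage from eigenfunctions to levels draws on three earlier ideas: the invariance of circular and Lorentzian ensembles [13], shift-invariant Herglotz functions [14], and the recovery of the sine process from an infinite invariant matrix [15]. Invariance of the sine process under a random rank-one step appears in [16].

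Section II defines the ensemble and states the results. Section III constructs the joint distribution of components and levels. Section IV proves the identity for $\Delta$ and passes from levels to eigenfunctions. Section V goes in the opposite direction, and Section VI concludes. The longer calculations are in the appendices.

## II. The Ensemble and Formulation of the Results

Let
$$H=A+\operatorname{diag}(V_1,\dots,V_N).\tag{1}$$
Here $A=A_N$ is any real symmetric matrix, deterministic or random, and independent of the $V_x$. The $V_x$ are independent, with a density $p$ that does not depend on $N$ and satisfies
$$p>0,\qquad p\in C^1(\mathbb R),\qquad p'\in L^1(\mathbb R).\tag{2}$$
Every real Gaussian ensemble with independent entries, as in eq. (1) of [3], has this form if its diagonal variances are bounded below.

We absorb the reference energy into $A$. Write the eigenvalues as $\lambda_a/N$, with $\dots<\lambda_0\le0<\lambda_1<\dots$. The normalized eigenvectors $u_a$ are given independent random signs. We assume throughout that the energy lies in the bulk:
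$$\lambda_1\ \text{is tight as }N\to\infty.\tag{3}$$

If $n_I$ counts the $\lambda_a$ in an interval $I$, then by eqs. (2.2) and (2.13) of [17],
$$\mathbb E\sum_{\lambda_a\in I}Nu_a(x)^2\le\|p\|_\infty|I|,\qquad \mathbb E\,n_I(n_I-1)\cdots(n_I-k+1)\le(\|p\|_\infty|I|)^k.\tag{4}$$
Condition (2) and dominated convergence give $\int(\sqrt{p(t+\delta)}-\sqrt{p(t)})^2dt=o(\delta)$. Hence, for each fixed $s$,
$$\text{the laws of $H$ and $H+s/N$ differ by $o(1)$ in total variation.}\tag{5}$$
Thus every subsequential limit in law of the levels, which we call a *limit point*, is a simple stationary point process $\lambda$. It has a possibly random density $D$, with $0<D\le\|p\|_\infty$.

We use these standard facts about the circular orthogonal ensemble [18]. $\mathrm{COE}(n)$ is the law of $UU^T$ for a Haar unitary $U$. Its eigenvectors form a Haar orthogonal matrix independent of its eigenangles. The eigenangles, multiplied by $n/2\pi$, have correlation functions bounded uniformly in $n$ and converge to $\mathrm{Sine}_1$, the GOE bulk process of unit density.

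The two laws to be compared are the following.

**(WD)** For every limit point, $D\lambda$ is a $\mathrm{Sine}_1$ process independent of $D$.

**(PT)** For every $k$ and every continuous $F:\mathbb R^{2k+1}\to\mathbb R$ with $F(t\xi)=t^2F(\xi)$ for all real $t$,
$$\sum_xF\big(u_{-k}(x),\dots,u_k(x)\big)\longrightarrow\mathbb E F(g_{-k},\dots,g_k)\quad\text{in probability},$$
where the $g_a$ are independent standard Gaussians.

Property (PT) says that, at a site sampled according to intensity, the vector $(u_a(x))_{|a|\le k}$ has a uniformly distributed direction. In other words, neighbouring eigenfunctions look like independent Gaussians multiplied by a common envelope. An envelope must be allowed because the disorder is not weak.

To define $\Delta$, put
$$\Psi(c)=c^2-c\sqrt{1-c^2}\arcsin c=c\int_0^c\frac{s\arcsin s}{\sqrt{1-s^2}}\,ds=\sum_{k\ge2}\psi_kc^{2k}.\tag{6}$$
The integral shows that every $\psi_k$ is positive. Also $\psi_2=1/3$ and $\sum\psi_k=1$. For a limit point $\lambda$ and independent standard Gaussians $g_a^1,g_a^2$, let
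$$\chi_a=\frac1{1+\lambda_a^2},\quad m=\sum_a\chi_a,\quad \rho_j=\sum_a\chi_a(g_a^j)^2,\quad G_{12}=\sum_a\frac{g_a^1g_a^2}{\lambda_a-i},$$
$$\Delta=\mathbb E\Big[(m-\pi D)^2+\operatorname{Re}(G_{12}^2)\log\rho_2+\rho_1\rho_2\,\Psi\Big(\frac{\operatorname{Im}G_{12}}{\sqrt{\rho_1\rho_2}}\Big)\Big].\tag{7}$$
This number depends only on the law of the levels.

**Theorem 1.** *Assume (1)–(3). Then $\Delta\ge0$ for every limit point, and the following are equivalent: (WD); (PT); $\Delta=0$ for every limit point.*

*Suppose these hold, and let $x_1,\dots,x_k$ be non-random sites, possibly depending on $N$. In every joint limit there is a random covariance matrix $C$, possibly degenerate or zero, with the following property. Given $(D,C)$, the vectors $(\sqrt N u_a(x_l))_{l\le k}$, $a\in\mathbb Z$, are independent $N(0,C)$ vectors, independent of the $\mathrm{Sine}_1$ process $D\lambda$.*

For example, (WD) forces $\sum_x|u_0(x)u_1(x)|\to2/\pi$.

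A single eigenfunction already decides the matter, and its intensity need not be assumed to follow any particular law.

**Theorem 2.** *Assume (1)–(3). Suppose that $N^{-1}\sum_x\delta_{Nu_1(x)^2}$ converges weakly in probability to a non-random law $P$ with mean one and no atom at zero. Then (WD) and (PT) hold, and $P$ is a scale mixture of Porter–Thomas laws.*

**Theorem 3.** *Assume (1)–(3). Every limit point satisfies*
$$\liminf_{\eta\to\infty}\ \mathbb E\Big(\sum_a\frac1{1+\lambda_a^2/\eta^2}-\pi D\eta\Big)^2\ge\frac14 .$$

The constant $1/4$ is the GOE value, while the unitary ensemble gives $1/8$ [18].

## III. Joint Distribution of Eigenfunction Components and Levels

### A. Averages over one and two site energies

Write $\mathrm{Av}_x=N^{-1}\sum_x$. For real vectors $v,v'$ put $\xi_a(v)=\sqrt N\langle u_a,v\rangle$ and
$$G_{vv'}(z)=\langle v,(H-z/N)^{-1}v'\rangle=\sum_a\frac{\xi_a(v)\xi_a(v')}{\lambda_a-z},\qquad \rho_v(z)=\operatorname{Im}G_{vv}(z).$$
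A site $x$ stands for the basis vector $e_x$, and an omitted argument means $z=i$. Put $m(\eta)=\mathrm{Av}_x\rho_x(i\eta)$, so that $m(1)=m$. By (4), its moments are bounded uniformly in $N$.

A *Gaussian probe* is an independent vector $g$ with law $N(0,I/N)$. Its components $\xi_a(g)$ are independent standard Gaussians.

Let $\mathbb H$ be the upper half-plane and $P_\zeta$ its harmonic measure seen from $\zeta$. The rank-one formula and the Ward identity give
$$G_{xx}(z)=\frac1{V_x-\Gamma_x(z)},\qquad \rho_x(z)\,dV_x=\pi P_{\Gamma_x(z)}(dV_x),\qquad \mathrm{Av}_y|G_{xy}(z)|^2=\frac{\rho_x(z)}{\operatorname{Im}z},\tag{8}$$
where $\Gamma_x:\mathbb H\to\mathbb H$ is holomorphic and does not depend on $V_x$.

For a complex symmetric $2\times2$ matrix $G$ with $\operatorname{Im}G>0$, put $\rho_j=\operatorname{Im}G_{jj}$ and
$$B=\rho_1\rho_2\,\Psi\big(\operatorname{Im}G_{12}/\sqrt{\rho_1\rho_2}\big),\qquad B_0=\rho_1\rho_2-B .$$

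**Lemma 1.** *Let $G=(\operatorname{diag}(t_1,t_2)-\Sigma)^{-1}$, with $\Sigma$ symmetric and $\operatorname{Im}\Sigma>0$. As $t_1$ varies, $G_{22}$ moves on a circle of diameter $|G_{12}|^2/\rho_1$, and this ratio is constant. Moreover,*
$$\int\big[2B+\operatorname{Re}(G_{12}^2)\log\rho_2\big]\,dt_1=0,\tag{9}$$
$$\iint B_0\,dt_1\,dt_2=\pi^2.\tag{10}$$
*Eq. (9) also holds with $G_{22}$ replaced by $G_{22}+i\varepsilon$, $\varepsilon>0$.*

The proof is in Appendix A. Since $B_0\ge\det\operatorname{Im}G$, eq. (10) contains Minami's inequality. Eq. (9) applies to a pair $(e_y,v)$ as $V_y$ varies, and eq. (10) to a pair of distinct sites.

### B. Weights

Lemma 1 integrates against Lebesgue measure, so we must compensate for the density $p$. Let $\bar p(\zeta)=\int p\,dP_\zeta$. For a sequence $L_N\to\infty$ define
$$\zeta_x=\Gamma_x(iL_N),\qquad w_x=\frac{\bar p(\zeta_x)}{p(V_x)},\qquad w_x^M=w_x\,\tau_M(V_x).\tag{11}$$
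The cutoff $\tau_M$ equals $1$ on $[-M,M]$ and falls linearly to $0$ at $\pm(M+1)$. Since $\zeta_x$ does not depend on $V_x$, averaging with the weight $w_x$ is integration of $V_x$ against a multiple of Lebesgue measure.

**Lemma 2.** *Every subsequence along which the levels converge has a further subsequence, and a choice of $L_N$, with these properties.*

*(a) We have*
$$\lim_{M}\limsup_N\mathbb E\,(1+m)\,\mathrm{Av}_x(w_x-w_x^M)\rho_x=0,\qquad \limsup_N\mathbb E\,\mathrm{Av}_x\big(1-M\bar p(\zeta_x)\big)_+\rho_x\le\frac\pi M .$$

*(b) For each $a$, $\sum_xw_xu_a(x)^2\to1$ in probability.*

*(c) With $B_0(x,y)$ formed from the Green matrix of the sites $x,y$, and $B_0(x,x)=0$,*
$$\lim_M\limsup_N\big|\mathbb E\,\mathrm{Av}_{x,y}\,w_x^Mw_y^MB_0(x,y)-\pi^2\mathbb ED^2\big|=0 .$$

*(d) The shift $H\to H+s/N$ changes $w_x^M$ and $\bar p(\zeta_x)$ by $o(1)$, uniformly in $x$.*

The proof is in Appendix B.

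### C. Distribution of one component of all eigenfunctions

Let $\mathbb S$ be the unit sphere of $\ell^2(\mathbb Z)$ modulo sign. To a vector $v$ attach the point
$$\theta(v)=\rho_v^{-1/2}\big(\sqrt{\chi_a}\,\xi_a(v)\big)_a\in\mathbb S .$$
Then $\operatorname{Im}G_{vv'}=\pm\sqrt{\rho_v\rho_{v'}}\,\langle\theta(v),\theta(v')\rangle$. Define random measures on $\mathbb S$ by
$$\mu=\mathrm{Av}_x\,\rho_x\delta_{\theta(x)},\qquad \nu=\mathrm{Av}_x\,w_x\rho_x\delta_{\theta(x)},\qquad \gamma=\mathbb E_g\,\rho_g\delta_{\theta(g)} .\tag{12}$$
The measure $\gamma$ depends only on the levels. For integer $M$, let $\nu_M$ and $\mu_M$ be formed like $\nu$, with the weights $w_x^M$ and $\min(1,M\bar p(\zeta_x))$ respectively.

We have $\int\theta_a^2\,d\mu=\chi_a$, and $(\chi_a)$ is tight in $\ell^1$ by (3) and (4). Together with Lemma 2(a), this makes all these measures tight. We pass to a subsequence along which they converge jointly in law with $(\chi_a)$ and $\lambda$, and keep the same letters for the limits. By Lemma 2(a,b),
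$$\nu_M\uparrow\nu,\qquad\mu_M\uparrow\mu,\qquad\int\theta_a^2\,d\nu=\int\theta_a^2\,d\mu=\int\theta_a^2\,d\gamma=\chi_a .\tag{13}$$

For $F$ as in (PT), write $\mu[F]=\int F\big((\theta_a/\sqrt{\chi_a})_{|a|\le k}\big)\,d\mu$. At finite $N$ this is the sum in (PT), while $\gamma[F]=\mathbb EF(g)$. These functionals determine a finite measure on $\mathbb S$. Therefore (PT) holds exactly when $\mu=\gamma$ almost surely in every such limit.

**Lemma 3.** *In any such limit, $\mu=\gamma$ almost surely if and only if $\nu=\gamma$ almost surely.*

*Proof.* Let $\sigma$ be $\nu_M$ or $\mu_M$, and suppose that $\sigma\le\text{const}\cdot\gamma$. Then $\sigma[F]=\mathbb E_g[h(g)F(g)]$ for a bounded random function $h$.

Let $F_s$ be $F$ with the levels labelled from the energy $s$ instead of $0$. By (5) and Lemma 2(d), the process $s\mapsto\sigma[F_s]$ is stationary. As $s\to\infty$ it converges to $\mathbb E_gh\cdot\mathbb E_gF$, because $h$ can be approximated in $L^2$ by functions of finitely many $g_a$. A convergent stationary process is constant. Hence $\sigma$ is a multiple of $\gamma$.

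If $\mu=\gamma$, this applies to every $\nu_M$. If $\nu=\gamma$, it applies to every $\mu_M$, since $\mu_M\le M\|p\|_\infty\nu$. In both cases (13) finishes the proof. ∎

## IV. The Parameter $\Delta$

For finite signed measures on $\mathbb S$, put $B(\sigma,\sigma')=\iint\Psi(\langle\theta,\theta'\rangle)\,d\sigma\,d\sigma'$. By (6), this form is positive semidefinite.

**Proposition.** *In every limit constructed in Section III,*
$$\Delta=\mathbb E\,B(\nu-\gamma,\nu-\gamma)=\sum_{k\ge2}\psi_k\,\mathbb E\,\Big\|\int\theta^{\otimes2k}\,d(\nu-\gamma)\Big\|^2 .\tag{14}$$

*Proof.* We compute the three terms of the quadratic form. The term $\mathbb EB(\gamma,\gamma)$ is by definition the last term of (7).

Next, the double average in Lemma 2(c) equals $\nu_M(\mathbb S)^2-B(\nu_M,\nu_M)$. It is at most a constant times $m^2$, so its mean converges as $N\to\infty$. Let $M\to\infty$ and use $\nu(\mathbb S)=m$. The conditional mean of $m$ given $D$ is $\pi D$, by stationarity. We obtain
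$$\mathbb EB(\nu,\nu)=\mathbb Em^2-\pi^2\mathbb ED^2=\mathbb E(m-\pi D)^2.\tag{15}$$

For the mixed term, apply (9), with the shift $i\varepsilon$, to a site $y$ and a Gaussian probe $g$. Multiply by $\bar p(\zeta_y)$ and average over $y$, $g$ and the remaining disorder. This gives, exactly at finite $N$,
$$\mathbb E\int\Big\{2\,\mathbb E_g\Big[(\rho_g+\varepsilon)\,\Psi\Big(\frac{\sum_a\theta_a\sqrt{\chi_a}g_a}{\sqrt{\rho_g+\varepsilon}}\Big)\Big]+\sum_a\theta_a^2\operatorname{Re}\frac{\lambda_a+i}{\lambda_a-i}\ \mathbb E_g\big[g_a^2\log(\rho_g+\varepsilon)\big]\Big\}\,d\nu=0,$$
where $g_a=\xi_a(g)$. The integrand is continuous and bounded by $C_\varepsilon(1+m)$. By Lemma 2(a), the identity passes to the limit.

In the limit, (13) replaces $\theta_a^2$ by $\chi_a$ in the second term. Letting $\varepsilon\to0$ by dominated convergence, we find
$$-2\,\mathbb EB(\nu,\gamma)=\mathbb E\operatorname{Re}(G_{12}^2)\log\rho_2 .\tag{16}$$
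Adding the three terms gives (14). ∎

Thus $\Delta\ge0$. If $\Delta=0$, then $\nu$ and $\gamma$ have the same even moments of order at least four. Since $\|\theta\|=1$, the lower even moments agree too, so $\nu=\gamma$. Lemma 3 then gives $\mu=\gamma$.

Appendix C shows that $\Delta=0$ for the $\mathrm{Sine}_1$ process of any density. By (7), the same holds for a mixture of densities. We have therefore proved
$$\text{(WD)}\ \Longrightarrow\ \Delta=0\text{ for every limit point}\ \Longrightarrow\ \text{(PT)}.$$

*Proof of Theorem 3.* Put $s_k=\sum_a\chi_a^k$ and $X=(\sqrt{\chi_a}g_a)_a$. By (13) and the Cauchy–Schwarz inequality,
$$\Big\langle\int\theta^{\otimes4}d\nu,\ \mathbb E_gX^{\otimes4}\Big\rangle=3\int\Big(\sum_a\chi_a\theta_a^2\Big)^2d\nu\ge\frac{3s_2^2}{s_1}.$$
Also $\|\mathbb E_gX^{\otimes4}\|^2=3(s_2^2+2s_4)$. Keeping only the term $\psi_2=1/3$ in (15) gives a bound of Welch's type [19]:
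$$\mathbb E(m-\pi D)^2\ge\mathbb E\,\frac{s_2^4}{s_1^2(s_2^2+2s_4)} .$$
Apply this to $H/\eta$, which also satisfies (1)–(3). As $\eta\to\infty$, the ergodic theorem gives $s_2/s_1\to1/2$ and $s_4/s_2^2\to0$ in probability. Fatou's lemma completes the proof. ∎

## V. Level Statistics from Eigenfunction Statistics

### A. Joint Porter–Thomas statistics

We now complete the proof of Theorem 1. Assume (PT), so that $\nu=\gamma$ by Lemma 3. Using (4), pass to a further subsequence along which the vectors $\Xi_a=(\xi_a(x_l))_{l\le k}$ also converge jointly.

The idea is that a site is now indistinguishable from a Gaussian probe. A site has an invariance under changes of its energy, while Gaussian probes have an orthogonal invariance. Together these give the full symmetry of the COE.

**Step 1: invariance at a site.** Fix $n$ and $L\ge1$. Let $v_1=\pm e_y$ with a random sign, and let $v_2,\dots,v_n$ be Gaussian probes. Write $G_{v_jv_j}(iL)=r_j+i\sigma_j^2$ and define
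$$K^L_{jj'}(z)=\frac{G_{v_jv_{j'}}(z)-r_j\delta_{jj'}}{\sigma_j\sigma_{j'}},\qquad Y^L_{jl}(z)=\frac{G_{v_jx_l}(z)}{\sigma_j}.$$
For a wave $\psi=(H-z/N)^{-1}\big(\sum_j\tilde c_jv_j+\sum_ld_le_{x_l}\big)$, put
$$\tilde q_j=v_j^T\psi,\qquad c_j=\sigma_j\tilde c_j,\qquad q_j=(\tilde q_j-r_j\tilde c_j)/\sigma_j .$$
Then $q=K^Lc+Y^Ld$, and this linear relation determines $(K^L,Y^L)$.

Now vary $V_y$ with $\psi$ fixed. Among the sources only $\tilde c_1$ changes, and $\tilde c_1-V_y\tilde q_1$ stays constant. With $\Gamma=\Gamma_y(iL)$ and $\varphi=\arg(V_y-\Gamma)$, eq. (8) gives
$$q_1+ic_1=-\frac{e^{i\varphi}}{\sqrt{\operatorname{Im}\Gamma}}\big(\bar\Gamma\tilde q_1+\tilde c_1-V_y\tilde q_1\big).$$
The formula for $q_1-ic_1$ has the conjugate coefficients. So the pair $(c_1,q_1)$ is simply rotated as $\varphi$ changes.

For $j\ge2$ only the normalization changes. By Lemma 1, $r_j+i\sigma_j^2$ moves by at most $\sigma_j^2|K^L_{1j}(iL)|^2$. By Lemma 1 and (8), $m(L)$ moves by at most $1/L$.

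We have $d\varphi=\rho_y(iL)\,dV_y$. Hence, under the measure $\mathbb E\,\mathrm{Av}_y\,w_y\rho_y(iL)[\,\cdot\,]$, the angle $\varphi$ is uniform on an interval of length $\pi$, given all the other variables. The random sign of $v_1$ extends this to the whole circle.

**Step 2: the limits $N\to\infty$ and $L\to\infty$.** Consider the law of $(K^L(0),Y^L(0),K^L(iL),m(L))$ under this measure. Since $\nu=\gamma$, it converges to the law of the same expressions with all $\xi_a(v_j)$ replaced by independent standard Gaussians $g_a^j$, weighted by $\sigma_1^2$.

Distant levels do not affect this convergence. After truncating $w_y$ by Lemma 2(a), the diagonal entries are controlled by (4). For the entries in the first row we use
$$\mathrm{Av}_y\Big|\sum_{|\lambda_a|>R}\frac{\xi_a(y)\xi_a(v)}{\lambda_a-z}\Big|^2=\sum_{|\lambda_a|>R}\frac{\xi_a(v)^2}{|\lambda_a-z|^2},$$
whose mean is $O(1/R)$. The same identity holds with a Gaussian probe in place of $y$.

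Now let $L\to\infty$. Then $\sigma_j^2$ and $m(L)$ tend to $\pi D$ in $L^1$, and $K^L_{1j}(iL)\to0$ in probability for $j\ge2$. By rotation invariance, $K^L_{11}(0)$ has a Cauchy law under the normalized weighted measure. It follows that
$$\beta_L=\sum_a\Big(\frac1{\lambda_a}-\frac{\lambda_a}{\lambda_a^2+L^2}\Big)$$
is tight. Take a subsequence along which it converges in law to $\beta$, jointly with $(\lambda,\Xi)$. With $g_a=(g_a^j)_{j\le n}$, the limits of $K^L(0)$ and $Y^L(0)$ are
$$K=\frac1{\pi D}\Big(\beta I+\sum_a\frac{g_ag_a^T-I}{\lambda_a}\Big),\qquad Y=\frac1{\sqrt{\pi D}}\sum_a\frac{g_a\Xi_a^T}{\lambda_a}.\tag{17}$$
The $g_a$ are independent of $(\lambda,\Xi,\beta)$, whose law does not depend on $n$.

**Step 3: the circular ensemble.** Put $S=(K-i)(K+i)^{-1}$ and $T=(K+i)^{-1}Y$. The linear relation becomes
$$q-ic=S(q+ic)+2iTd .$$
The rotations and changes of normalization in Step 1 act continuously on $(S,T)$, and the latter tend to the identity. Therefore, given $D$, the law of $(S,T)$ is invariant under
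$$(S,T)\mapsto(USU^T,UT)\tag{18}$$
for $U=\operatorname{diag}(e^{i\varphi},1,\dots,1)$. By (17), it is also invariant for real orthogonal $U$. These matrices generate the unitary group, so the invariance holds for every unitary $U$.

The matrix $W=(K+i)^{-1}(1+K^2)^{1/2}$ is unitary, is a function of $S$, and satisfies $WW^T=S$. Moreover $T=WZ$, where
$$Z=(1+K^2)^{-1/2}Y$$
is real. Apply (18) with an independent Haar unitary $U$. Then $UW$ is Haar distributed and independent of $(D,Z)$. It factors as $W'O$, where $W'$ is the matrix $W$ belonging to the new $S$, and $O$ is an independent Haar orthogonal matrix. The new $Z$ is $OZ$.

We conclude that $S$ has the law $\mathrm{COE}(n)$ and is independent of $(D,Z)$.

**Step 4: the limit $n\to\infty$.** We have
$$\mathbb E_g\Big\|\frac1n\sum_{|a|>R}\frac{g_ag_a^T-I}{\lambda_a}\Big\|_{\rm HS}^2=\Big(1+\frac1n\Big)\sum_{|a|>R}\lambda_a^{-2},$$
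and the vectors $g_a/\sqrt n$ become orthonormal. So the extreme eigenvalues $f_a$ of $K$, and their randomly signed eigenvectors $o_a$, satisfy
$$\frac{\pi Df_a}{n}\to\frac1{\lambda_a},\qquad\Big\|o_a\mp\frac{g_a}{\sqrt n}\Big\|\to0$$
in probability. The eigenvalues of $S$ are $e^{-i\vartheta_a}$ with $f_a=\cot(\vartheta_a/2)$. Also $\|Y\|^2/n$ is tight, and $Y^Tg_a/n\to\Xi_a/(\lambda_a\sqrt{\pi D})$. Hence
$$\frac{n\vartheta_a}{2\pi}\to D\lambda_a,\qquad\sqrt n\,Z^To_a\to\pm\sqrt{\pi D}\;\Xi_a .\tag{19}$$

By Step 3, the $\vartheta_a$, the $o_a$ and the pair $(D,Z)$ are independent. The first limit in (19) therefore proves (WD).

Since the $o_a$ are Haar distributed, the second limit shows that $Z^TZ$ is tight. Given $Z$, finitely many of the vectors $\sqrt nZ^To_a$ are then asymptotically independent with law $N(0,Z^TZ)$. Take $C$ to be a joint subsequential limit of $Z^TZ/\pi D$. The signs do not matter, since the $u_a$ have random signs. This proves Theorem 1. ∎

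### B. Intensity distribution of a single eigenfunction

We prove Theorem 2. The idea is that changing a few site energies turns essentially any superposition of neighbouring eigenfunctions into an eigenfunction.

By (5), the hypothesis holds for the first level above any fixed $s$. By (4), it therefore holds simultaneously for all levels in a bounded window.

Let $y_1,y_2,\dots$ be independent uniform sites. For fixed non-zero $t_1,\dots,t_n$, the law of
$$H^t=H+\sum_{j\le n}t_j^{-1}e_{y_j}e_{y_j}^T$$
has a uniformly integrable density with respect to that of $H$, because $p>0$. So the same statement holds for $H^t$.

Pass to a subsequence and use Skorokhod's representation. We may then assume that, almost surely:

- this statement holds for all $n$ and all rational $t$;
- the levels converge, and $\mathrm{Av}_x\delta_{\xi(x)}$ converges to a probability measure $\mathcal P$ on $\mathbb R^{\mathbb Z}$;
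- each $(\sqrt{\chi_a}\xi_a(y_j))_a$ converges in $\ell^2$, and each $G_{y_jy_{j'}}(i)$ converges.

The last quantities are tight by (4) and (8). Given $\mathcal P$, the limits $\xi(y_j)$ are independent samples from it. The matrix $(G_{y_jy_{j'}}(z))_{j,j'\le n}$ converges locally uniformly, away from the levels, to a meromorphic function $\mathcal G(z)$.

Since $P$ has mean one, the $\xi_a(x)^2$ are uniformly integrable under $\mathrm{Av}_x$. Hence the coordinates $\xi_a$ are orthonormal in $L^2(\mathcal P)$.

Let $\mathcal K\subset\ell^2$ consist of $0$ and those $h$ for which $(\sum_ah_a\xi_a)^2/\|h\|^2$ has law $P$ under $\mathcal P$. This set is closed. We claim that it contains
$$h(c,z)=\Big(\frac{\sum_jc_j\xi_a(y_j)}{\lambda_a-z}\Big)_a\tag{20}$$
for all $c\in\mathbb R^n$ and all real $z$ other than the levels. It suffices to prove this for a dense set of $(c,z)$.

Since $P$ has no atom at zero, each $\mathcal G_{1j}$ has a pole at $\lambda_1$. So we may assume that $\mathcal G_{1j}(z)\neq0$ for all $j$. We may also assume that all $c_j\ne0$ and that $h(c,z)\ne0$. Choose $t\in\mathbb R^n$ so that
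$$(\mathcal G(z)+\operatorname{diag}t)\,c=0 .$$
Multiply this matrix by $\operatorname{diag}c$ on both sides, and delete the first row and column. The resulting determinant is a polynomial in $c$, whose leading term in $c_1$ is $\prod_{j\ge2}(-c_1c_j\mathcal G_{1j}(z))$. It is therefore non-zero for generic $c$, and the kernel is then one-dimensional.

The zero eigenvalue crosses transversally as $z$ varies, because $c^T\mathcal G'(z)c=\|h(c,z)\|^2>0$. Take a rational $t'$ near $t$ with non-zero entries. Then $\mathcal G+\operatorname{diag}t'$ has a null vector $c'$ near $c$ at a point $z'$ near $z$. At finite $N$ there are corresponding $(c^N,z^N)\to(c',z')$, and
$$(H-z^N/N)^{-1}\sum_jc_j^Ne_{y_j}$$
is an eigenvector of $H^{t'}$. Its coefficients in the basis $(\xi_a(\cdot))_a$ converge in $\ell^2$ to $h(c',z')$. Thus $h(c',z')\in\mathcal K$, and the claim follows on letting $t'\to t$.

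At $z=0$, the vectors (20), over all $n$, form a linear space. If $h'\in\ell^2$ is orthogonal to this space, then $\sum_ah'_a\xi_a/\lambda_a=0$ holds $\mathcal P$-almost surely. Orthonormality gives $h'=0$. Hence $\mathcal K=\ell^2$.

So the law of $|\sum_ah_a\xi_a|$ depends only on $\|h\|$. The symmetrization of $\mathcal P$ under $\xi\to-\xi$ therefore has rotation-invariant finite-dimensional marginals. With uniform integrability, this is (PT), and Theorem 1 gives (WD).

Finally, by Schoenberg's theorem [20], an infinite rotation-invariant sequence is a scale mixture of independent standard Gaussians. This gives the form of $P$. ∎

## VI. Conclusion

For the ensembles (1)–(3), GOE level statistics and Porter–Thomas eigenfunction statistics are the same property, and the single number $\Delta$ detects it. This establishes, at the Wigner–Dyson end of the crossover, the kind of common formulation sought in [3].

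Theorem 2 also constrains critical points. Whenever (WD) fails, the intensity histogram cannot converge to a non-random law with mean one and no atom at zero.

The results have definite limits. They do not decide whether (WD) holds in a given model, such as the three-dimensional Anderson model at fixed disorder. They do not cover complex Hermitian matrices or compactly supported site densities. Our $\Delta$ is computed from the levels, unlike the parameter of [3], and we do not claim that equal non-zero values of $\Delta$ imply equal statistics.

## Appendix A: Evaluation of the Integrals in Lemma 1

Write $t=t_1$. Then $G_{11}=1/(t-\Gamma)$, $G_{12}=\text{const}/(t-\Gamma)$ and $\partial_tG_{22}=-G_{12}^2$. Consequently
$$G_{12}=\sqrt{b\rho_1}\,e^{i\vartheta},\qquad d\vartheta=-\rho_1\,dt,$$
where $b$ is constant and $\vartheta$ covers an interval of length $\pi$.

Thus $dG_{22}=be^{2i\vartheta}d\vartheta$, which describes a circle of diameter $b$. In particular $\rho_2=\alpha+b\sin^2\vartheta$ with a constant $\alpha>0$. Adding $i\varepsilon$ to $G_{22}$ only changes $\alpha$.

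From (6),
$$B_0/\rho_1=\alpha+\sqrt{\alpha b}\,\sin\vartheta\,\arctan\big(\sqrt{b/\alpha}\,\sin\vartheta\big).$$
Differentiation in $k$ verifies that $\int_0^\pi\sin\vartheta\arctan(k\sin\vartheta)\,d\vartheta=\pi(\sqrt{1+k^2}-1)/k$. Hence
$$\int B_0\,dt=\pi\sqrt{\alpha(\alpha+b)},\qquad\int B\,dt=\pi\Big(\alpha+\frac b2-\sqrt{\alpha(\alpha+b)}\Big).\tag{A1}$$

For $b>0$, put $r=\big(2\alpha+b-2\sqrt{\alpha(\alpha+b)}\big)/b$. Then
$$\log(\alpha+b\sin^2\vartheta)=\text{const}-2\sum_{k\ge1}\frac{r^k}k\cos2k\vartheta .$$
Therefore
$$\int\operatorname{Re}(G_{12}^2)\log\rho_2\,dt=\int_0^\pi b\cos2\vartheta\,\log\rho_2\,d\vartheta=-\pi br=-2\int B\,dt .$$
This is (9). The case $b=0$ is immediate.

For (10), note that $\sqrt{\alpha(\alpha+b)}$ is the height of the hyperbolic centre of the circle traced by $G_{22}$. Write $G_{22}=1/(t_2-\Gamma')$. As $t_1$ varies, $\Gamma'$ traces a circle in $\mathbb H$ that does not depend on $t_2$. Let $\Gamma_c$ be its hyperbolic centre.

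The map $\Gamma'\mapsto1/(t_2-\Gamma')$ is a hyperbolic isometry, so
$$\sqrt{\alpha(\alpha+b)}=\operatorname{Im}\frac1{t_2-\Gamma_c}.$$
The integral of this over $t_2$ is $\pi$, and (A1) gives (10). ∎

## Appendix B: Effect of a Change of Site Energies on the Weights

We prove Lemma 2. Identify $\overline{\mathbb H}=\mathbb H\cup\mathbb R\cup\{\infty\}$ with the closed unit disc, with its Euclidean distance. The function $\bar p$ is continuous there, and $\bar p(\infty)=0$. We write $\mathbb E_x$ and $\operatorname{osc}_x$ for the mean and the oscillation over $V_x$.

### 1. Choice of $L_N$ and proof of (d)

For a uniform site $x$, the function $\Gamma_x(\cdot)$ converges in law along a subsequence, by Montel's theorem. By (5), the limit is stationary under real translations.

In the disc picture, its value at $iL$ is a Poisson average of its values on the line $\operatorname{Im}z=1$. This converges as $L\to\infty$, by the mean ergodic theorem. So if $L_N\to\infty$ slowly enough,
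$$\lim_{L\to\infty}\limsup_N\ \mathbb E\,\mathrm{Av}_x\operatorname{dist}\big(\Gamma_x(iL),\zeta_x\big)=0.\tag{B1}$$

A shift by $s/N$ turns $\zeta_x$ into $\Gamma_x(iL_N-s)+s/N$. By the Schwarz–Pick lemma, this is uniformly within $o(1)$ of $\zeta_x$. This proves (d).

By Lemma 1, varying $V_x$ moves $G_{yy}(iL)$ by at most $b_{xy}=|G_{xy}(iL)|^2/\rho_x(iL)$. By (8), $\mathrm{Av}_yb_{xy}=1/L$. Since $\Gamma_y=V_y-1/G_{yy}$, truncating $V_y$ gives, for continuous $f$ on $\overline{\mathbb H}$,
$$\operatorname{osc}_xm(L)\le\frac1L,\qquad\lim_{L\to\infty}\sup_N\ \mathbb E\,\mathrm{Av}_{x,y}\operatorname{osc}_xf(\Gamma_y(iL))=0.\tag{B2}$$

### 2. Proof of (a)

For $f(\zeta,t)$ continuous on $\overline{\mathbb H}\times(\mathbb R\cup\{\infty\})$, put $\hat f(\zeta,\zeta')=\int f(\zeta,t)P_{\zeta'}(dt)$. By (8),
$$\mathbb E\,\mathrm{Av}_x\frac{f(\zeta_x,V_x)}{p(V_x)}\rho_x(z)=\pi\,\mathbb E\,\mathrm{Av}_x\hat f(\zeta_x,\Gamma_x(z)).$$
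The right side is bounded and harmonic in $z$. Its limits are invariant under real translations, hence constant. Comparing $z=i$ with $z=iL$ and using (B1), we get
$$\mathbb E\,\mathrm{Av}_x\frac{f(\zeta_x,V_x)}{p(V_x)}\rho_x=\pi\,\mathbb E\,\mathrm{Av}_x\hat f(\zeta_x,\zeta_x)+o(1).\tag{B3}$$

The choice $f=p(t)(1-M\bar p(\zeta))_+$ gives the second bound in (a).

For the first, take $f=\bar p(\zeta)(1-\tau_M(t))$. By Dini's theorem, $\hat f(\zeta,\zeta)\to0$ uniformly as $M\to\infty$. Since $\operatorname{osc}_xm\le1$, the expression in (a) is at most
$$\pi\,\mathbb E\,(2+m)\,\mathrm{Av}_x\hat f(\zeta_x,\Gamma_x(i)).$$
As $\hat f$ is bounded, (B3) and the Cauchy–Schwarz inequality show that this tends to zero.

### 3. Proof of (b)

*Reduction.* Let $\phi(\zeta,t)$ be continuous, compactly supported in $\mathbb H\times\mathbb R$, and centred:
$$\int\phi(\zeta,t)\,p(t)\,P_\zeta(dt)=0\quad\text{for all }\zeta.\tag{B4}$$
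Put $\phi_x=\phi(\zeta_x,V_x)$ and $\Phi_{ab}=\sum_x\phi_xu_a(x)u_b(x)$. It suffices to show that $\Phi_{aa}\to0$ in probability for every such $\phi$.

Indeed, $\int|\bar p(\zeta)-p|\,dP_\zeta$ vanishes on the boundary of $\overline{\mathbb H}$. Take
$$p\phi=h(\zeta)\,\tau_M(t)\,\big(c(\zeta)-p(t)\big),$$
where $h$ is a cutoff to a large compact set, $M$ is then taken large, and $c(\zeta)$ is fixed by (B4). By (B3), $\limsup_N\mathbb E\,\mathrm{Av}_x|w_x-1-\phi_x|\rho_x$ is as small as we wish.

*Lower bound.* Along a subsequence, the intensity measure of $\sum_a\Phi_{aa}^2\delta_{\lambda_a}$ converges. By (5), the limit is a multiple $\kappa\,d\lambda$ of Lebesgue measure. We must show that $\kappa=0$. Put
$$Q(\eta)=\eta\,\mathbb E\,\mathrm{Av}_{x,y}\,\phi_x\phi_y|G_{xy}(i\eta)|^2 .$$
The function $\mathbb E\,\mathrm{Av}_{x,y}\phi_x\phi_yG_{xy}(z)^2$ is holomorphic and $O(1/\operatorname{Im}z)$. Its limits are translation invariant, so they vanish. We may therefore replace $|G_{xy}|^2$ by $2(\operatorname{Im}G_{xy})^2$, which gives
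$$Q(\eta)=2\eta\,\mathbb E\sum_{a,b}\Phi_{ab}^2\,\frac{\eta}{\lambda_a^2+\eta^2}\,\frac{\eta}{\lambda_b^2+\eta^2}+o(1)\ge\pi\kappa+o(1).\tag{B5}$$

*Upper bound.* In the rest of this proof all Green functions are taken at $i\eta$. Write
$$Q=\mathbb E\,\mathrm{Av}_x\phi_x\rho_xJ_x,\qquad J_x=\eta\,\mathrm{Av}_yb_{xy}\phi_y .$$
Recall that $b_{xy}$ does not depend on $V_x$ and that $\eta\,\mathrm{Av}_yb_{xy}=1$. Let $J_x'$ and $\phi'_y$ be computed with $V_x$ resampled.

The variable $J'_x$ is bounded and independent of $V_x$. So its contribution is at most $C\,\mathbb E\,\mathrm{Av}_x|\mathbb E_x\phi_x\rho_x|$. By (B1) and (B4), this vanishes as $N\to\infty$ and then $\eta\to\infty$.

To bound the contribution of $J_x-J'_x$, let $\mathcal C_0\subset\mathbb H$ be the projection of the support of $\phi$, and let $\mathcal C$ be a compact neighbourhood of it in $\mathbb H$. Call $x$ *good* if $\Gamma_x(i\eta)\in\mathcal C$. Call it *bad* if it is not good and $\zeta_x\in\mathcal C_0$. Neither property depends on $V_x$. By (8) and (B1),
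$$\delta(\eta):=\limsup_N\mathbb E\,\mathrm{Av}_x\rho_x1_{x\text{ bad}}\longrightarrow0\qquad(\eta\to\infty).$$

At good sites, $c/(1+V_x^2)\le\rho_x\le C$. By the symmetry between $V_x$ and its resampled value, it remains to bound
$$\eta\,\mathbb E\,\mathrm{Av}_{x,y}\,1_{x\text{ good}}\,1_{\phi_y\ne0}\;b_{xy}\,|\phi_y-\phi_y'| .$$
The part with $|V_x|>M$ is at most $C\,\mathbb P(|V_1|>M)$. On the rest, $b_{xy}\le C_M|G_{xy}|^2$, and $y$ is either good or bad. By (8), bad $y$ contribute at most $C_M\delta(\eta)$ in the limit.

For good $x$ and $y$, split $G_{xy}$ at $|\lambda_a|=R$. The near part is bounded by $(1+R/\eta)\sqrt{\rho_x\rho_y}\le C_{R,\eta}$. Its contribution tends to zero, because $\mathbb E\,\mathrm{Av}_{x,y}|\phi_y-\phi'_y|\to0$ by the argument for (B2) with $L=L_N$. The far part has mean square $O(1/R)$ by (4), and we let $R\to\infty$.

Altogether, (B5) gives
$$\pi\kappa\le o_{\eta\to\infty}(1)+C_M\delta(\eta)+C\,\mathbb P(|V_1|>M).$$
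Letting $\eta\to\infty$ and then $M\to\infty$ shows that $\kappa=0$.

### 4. Proof of (c)

*Without cutoffs.* By (B2), we may freeze $\bar p(\zeta_x)\bar p(\zeta_y)$ while integrating over $V_x$ and $V_y$, at a cost $o(1)$. Then (10) gives
$$\mathbb E\,\mathrm{Av}_{x,y}w_xw_yB_0(x,y)=\pi^2\,\mathbb E\big(\mathrm{Av}_x\bar p(\zeta_x)\big)^2+o(1).\tag{B6}$$

Put $X_L=m(L)-\pi\,\mathrm{Av}_x\bar p(\Gamma_x(iL))$. By (8), it is the site average of $\rho_x(iL)-\mathbb E_x\rho_x(iL)$. Hence
$$\mathbb EX_L^2\le2\pi\|p\|_\infty\,\mathbb E\,\mathrm{Av}_x\operatorname{osc}_xX_L .$$
By (B2), this tends to zero as $L\to\infty$, uniformly in $N$. For the limit point, $m(L)\to\pi D$ in $L^2$. With (B1), it follows that (B6) converges to $\pi^2\mathbb ED^2$.

*Both site energies large.* Write the Green matrix of $x\ne y$ at $z=i$ as $(\operatorname{diag}(V_x,V_y)-\Sigma)^{-1}$. If $|V_x|,|V_y|\ge2\|\Sigma\|$, a Neumann series gives $\rho_x\le4\|\Sigma\|/V_x^2$, and likewise for $y$. So the region $|V_x|,|V_y|>M'$ contributes to (B6) at most
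$$\mathbb E\,\mathrm{Av}_{x\ne y}\,\bar p(\zeta_x)\bar p(\zeta_y)\min\big(\pi^2,\,64\|\Sigma\|^2/M'^2\big)+o(1).\tag{B7}$$

Take a uniform pair $(x,y)$. By (8), its Green matrix $G(z)$ is tight as a holomorphic function. Pass to a joint limit with $V_x,V_y,\zeta_x,\zeta_y$. By (8) and (B1),
$$\det G(iL)\longrightarrow\frac1{(V_x-\zeta_x)(V_y-\zeta_y)}$$
in probability as $L\to\infty$. This is non-zero when $\zeta_x$ and $\zeta_y$ are finite.

At finite $N$ the determinant has no zeros in $\mathbb H$. By Hurwitz's theorem, on this event the limit has none either, so $\Sigma$ has a finite limit. Off this event, $\bar p(\zeta_x)\bar p(\zeta_y)=0$. Hence (B7) vanishes as $N\to\infty$ and then $M'\to\infty$.

*One site energy large.* For $|V_y|\le M'$ we have $w_yB_0(x,y)\le C_{M'}\rho_x\rho_y$. So the region $|V_x|>M$, $|V_y|\le M'$ contributes at most
$$C_{M'}\,\mathbb E\,m\,\mathrm{Av}_x(w_x-w_x^{M-1})\rho_x .$$
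By (a), this vanishes as $N\to\infty$ and then $M\to\infty$. The last two estimates allow us to insert the cutoffs in (B6), which proves (c). ∎

## Appendix C: The Value of $\Delta$ for the Sine Process

Fix $D>0$. Let $U$ have the law $\mathrm{COE}(N)$, and put $\omega=e^{-2\pi D/N}$. Let $K$ be the upper left $2\times2$ block of $i(1+\omega U)(1-\omega U)^{-1}$. In block notation, the Schur complement formula gives
$$(K-i)(K+i)^{-1}=\omega U_{11}+\omega^2U_{12}(1-\omega U_{22})^{-1}U_{21}.$$
The law of this matrix is unchanged when it is multiplied on both sides by the same diagonal unitary. So the law of the relation $q=Kc$ is invariant under rotation of each pair $(c_j,q_j)$.

Rotate $(c_1,q_1)$ through $\varphi$, and put $t=\tan\varphi$. This replaces $K$ by $(K^{-1}+te_1e_1^T)^{-1}$, multiplies the first row and column by $\sqrt{1+t^2}$, and subtracts $t$ from the first diagonal entry. The integrands in Lemma 1 thereby acquire a factor $1+t^2$, which cancels against $d\varphi=dt/(1+t^2)$.

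Averaging over the rotations, we find for $G=\pi DK$ that
$$\mathbb EB_0=\pi^2D^2,\qquad\mathbb E\big[2B+\operatorname{Re}(G_{12}^2)\log\rho_2\big]=0.\tag{C1}$$
The second identity also holds after the shift $i\varepsilon$.

Write $U=\sum_ae^{-2\pi iD\lambda_a/N}o_ao_a^T$, with angles in $(-\pi,\pi]$. Then
$$G_{jj'}=\sum_ak_a\,No_a(j)o_a(j'),$$
where $k_a-(\lambda_a-i)^{-1}\to0$ locally uniformly, $|k_a|^2\le C\chi_a$ and $0<\operatorname{Im}k_a\le C\chi_a$. By the properties of the COE stated in Section II, $\operatorname{Im}G$ and $G_{12}$ have bounded moments of every order. They converge in law to the quantities in (7) for the $\mathrm{Sine}_1$ process of density $D$.

Pass to the limit in (C1), and then let $\varepsilon\to0$. This gives
$$\mathbb E(m-\pi D)^2=\mathbb EB,\qquad\mathbb E\operatorname{Re}(G_{12}^2)\log\rho_2=-2\,\mathbb EB .$$
The three terms of (7) therefore cancel, and $\Delta=0$. ∎
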